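# Rigidity of Convexifying Coordinates for the Generalized Lax Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lax formula of Lee and Tomlin has a convex control constraint when the dynamics is affine in the state. This paper asks which other time-invariant systems gain this property after a global $C^1$ change of state coordinates. We first consider fully actuated systems whose control distance is complete and has subexponential volume growth, and whose symmetrized velocity sets stay away from prisms. For these, any convexifying coordinates make the relaxed dynamics affine in the state, and none of the three hypotheses can be dropped. We then consider a unit-speed vehicle in a wind, with smooth metric and wind lifted from a closed manifold of dimension at least two to its universal cover. Convexifying coordinates exist exactly for Euclidean space with constant wind, and for the real, complex, quaternionic and Cayley hyperbolic spaces with no wind. In an exponentially layered medium with positive rates, they exist exactly when the rates are within a factor of two. In each of these settings, a global failure already occurs on a bounded workspace.

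## I. Introduction

Lax-type formulae replace a Hamilton-Jacobi equation by an optimization over trajectories, and so avoid a grid in the state space. Lee and Tomlin [1] give such a formula for state-constrained problems with nonlinear dynamics. It can be solved globally and efficiently when it is a convex program. Their sufficient condition [1, Condition 2] requires dynamics that is affine in the state, $f=Mx+\varphi(a)$, with any dependence on the control.

This condition refers to particular coordinates, whereas the control problem does not. It is also not necessary. The vehicle $\dot x=x_2(\cos a,\sin a)$ on the half-plane $x_2>0$ has the convex relaxed constraint $|\dot x|\le x_2$. Its travel-time metric is curved, so no coordinates make it affine in the state. We therefore ask: *for which systems is the control constraint of the formula convex in some state coordinates?*

Other routes to convexity include lossless convexification [2], monotonicity [3], and criteria for convex reachable sets [4]. Linearization theory [5], [6] decides when a system can be transformed into a linear one. That theory studies equations for the transformation, while convexity imposes only inequalities.

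The closest work we know is geometric. Martio and Väisälä [7] and Rasila and Talponen [8] prove that quasihyperbolic balls in a convex domain are convex. The proof in [8] averages paths whose speed limit is concave in the position, which is the mechanism of the example above. Ivanov and Lytchak [9] prove rigidity under a different hypothesis, convexity of a Finsler distance along geodesics. We know of no earlier global classification of the systems that admit convexifying coordinates.

### A. Contribution

This paper proves:

1. a converse to the condition of [1] over all global coordinates, under completeness, subexponential growth and a non-prism condition, with an extension to underactuated systems (Theorem 1);
2. a reduction to bounded workspaces, for complete, fully actuated, non-prism systems of at most exponential growth (Theorem 2);
3. a normal form for convexifiable unit-speed vehicles with cocompact symmetry, and their complete list on universal covers of closed manifolds (Theorems 3 and 4);
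4. a sharp threshold for exponentially layered media (Theorem 5).

For 3) and 4) we borrow the affine rescaling method of Benzécri [10] and Frankel [11]. The appearance of Gromov hyperbolicity parallels Benoist's theorem on divisible convex sets [12]. Theorem 4 also uses a theorem of Farb and Weinberger [13].

### B. Organization

Section II states the problem. Section III treats general velocity sets, and Section IV treats unit-speed vehicles. Section V gives three examples, and Section VI concludes. Three longer proofs are in the Appendix.

We write $|K|$ for the volume of a set $K$, and $\mathbb B$ for the closed Euclidean unit ball.

## II. Convex Charts for the Generalized Lax Formula

Consider $\dot x=f(x,a)$, with $a$ in a compact set $A$, and let $B(x)=-f(x,A)$. From a given initial state, the formula of [1] is

$$\inf_\beta\int_t^T H^*(\mathrm x,\beta)\,ds+g(\mathrm x(T))\quad\text{subject to}\quad \dot{\mathrm x}=-\beta,\quad \beta\in\operatorname{Conv}(B(\mathrm x)),\quad c(\mathrm x)\le0. \tag{1}$$

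Here $H^*$ is the conjugate of the Hamiltonian, $g$ is the terminal cost and $c$ is the state constraint. Define the relaxed velocity set and its symmetrization:

$$F(x)=-\operatorname{Conv}(B(x)),\qquad E(x)=\tfrac12\big(F(x)-F(x)\big).$$

The state space $X$ may be any connected smooth $n$-manifold. We assume that $F$ is locally Lipschitz. A *trajectory* is a solution of $\dot x\in F(x)$.

Let $\Phi$ be a $C^1$ diffeomorphism from an open subset of $X$ onto $\Omega\subset\mathbb R^n$. For $y=\Phi(x)$, write $F(y)=D\Phi(x)F(x)$, and likewise $E(y)$. We call $\Phi$ a *convex chart* if

$$\{(y,v): y\in\Omega,\ v\in F(y)\}\ \text{ is convex.}$$

This is the property that [1, Lemma 7] establishes for state-affine dynamics. The chart is *global* if its domain is $X$. In a convex chart, (1) is a convex program whenever the stage cost is independent of the control, and the costs and $c$ are convex in $y$.

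Equivalently, $\Omega$ is convex and the cost-free Hamiltonian $H(y,p)=\max_{v\in F(y)}(-p\cdot v)$ is concave in $y$. The support function of $E(y)$,

$$h(y,p)=\tfrac12\big(H(y,p)+H(y,-p)\big),$$

is then also concave in $y$. We first collect some standard consequences.

**Lemma 1.** *In a convex chart, the following hold.*

1. *$E(\xi+t(y-\xi))\supset tE(y)$ for $\xi\in\bar\Omega$, $y\in\Omega$ and $0<t\le1$.*
2. *The subspace $\mathcal V=\operatorname{span}E(y)$ is constant, and $F(y)\subset My+b+\mathcal V$ for some $M$ and $b$.*
3. *$F(y)\subset C(1+|y|)\mathbb B$ for some $C$.*
4. *On $\mathcal L=\{l:\Omega+\mathbb Rl=\Omega\}$ there is a linear map $N$ with $F(y+l)=F(y)+Nl$.*

**Proof.** Part 1 follows from the concavity, continuity and nonnegativity of $h$.

If $h(\cdot,p)$ vanishes at one point of $\Omega$, it vanishes everywhere. For such $p$, the function $H(\cdot,p)=-H(\cdot,-p)$ is affine. This proves part 2.

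Each $H(\cdot,p)$ has an affine majorant $\alpha_p$, which gives part 3.

Along a line $y+\mathbb Rl\subset\Omega$, the nonnegative concave function $h(\cdot,p)$ is constant. So $H(\cdot,\pm p)$ are affine there, with opposite slopes. The slope of $H(\cdot,p)$ must equal that of $\alpha_p$, so it is independent of $y$ and linear in $l$. As a function of $p$ it is sublinear and odd, hence linear. This proves part 4. ∎

By part 2, a global convex chart can exist only if the spaces $\operatorname{span}E(x)$ are tangent to a $C^1$ foliation. On each leaf, the *control distance* $d$ is the least travel time for $\dot x\in E(x)$. In coordinates on the leaf, $d\mu=dx/|E(x)|$ defines an intrinsic measure. Set

$$I(o,\kappa)=\int e^{-\kappa d(o,x)}\,d\mu(x),$$

where the integral is over the leaf through $o$. The leaf has *subexponential growth* if $I$ is finite for all $\kappa>0$. It has *at most exponential growth* if $I$ is finite for some $\kappa>0$.

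A *prism* is a convex body that is the sum of a segment and a compact convex set of codimension one.

**Assumption 1 (Completeness and shape).**

1. The spaces $\operatorname{span}E(x)$ are the tangent spaces of a $C^1$ foliation of dimension $m\ge2$.
2. Each leaf is complete for $d$.
3. There is $\theta\in(0,1)$ such that $|E(x)|\le\theta|\Pi|$ for every $x$ and every prism $\Pi$ in $\operatorname{span}E(x)$ containing $E(x)$.

The system is *fully actuated* if $m=n$, in which case $X$ is the only leaf. Part 3 holds if all the $E(x)$ are linearly equivalent to one body that is not a prism. This follows from Blaschke selection, since a full-dimensional limit of prisms is a prism.

## III. Rigidity for General Velocity Sets

### A. The size of a convex chart

For a fully actuated system, define the inradius of a convex chart at $y$ by

$$r(y)=\sup\{r>0: y+rE(y)\subset\bar\Omega\}.$$

The main estimate bounds it from below in terms of volume growth.

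**Lemma 2 (Inradius).** *Suppose Assumption 1 holds with $m=n$. There are $\delta,C>0$, depending only on $n$ and $\theta$, with the following property. Let $\kappa>0$. If the domain of a convex chart $\Phi$ contains the closed ball about $o$ of radius*

$$R>C\big(\kappa^{-1}+I(o,\kappa)^{1/n}\big),$$

*then $r(\Phi(o))\ge\delta/\kappa$.*

**Proof.** See Appendix A.

The idea is that completeness forces the speed toward $\partial\Omega$ to vanish almost linearly. For a velocity set that is not a prism, convexity then forces the transverse speeds to shrink too. This creates exponentially large volume near the boundary.

**Lemma 3 (Limits of charts).** *Suppose Assumption 1 holds with $m=n$. Let $\Phi_k$ be convex charts, and let $o_k$ be a bounded sequence in $X$, with*

$$\Phi_k(o_k)=0,\qquad C^{-1}\mathbb B\subset E_k(0)\subset C\mathbb B.$$

*Fix $r_0>0$. Suppose that each compact subset of $X$ lies, for large $k$, in the domain of $\Phi_k$, with $r_k\ge r_0$ on its image.*

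*Then a subsequence converges locally uniformly to a global convex chart with $r\ge r_0$. Along it, $H_k\to H$ locally uniformly on $\Omega\times\mathbb R^n$. Limits of points of $\bar\Omega_k$ lie in $\bar\Omega$, and limits of points of $\partial\Omega_k$ lie in $\partial\Omega$.*

**Proof.** See Appendix B.

### B. Necessity of state-affine dynamics

**Theorem 1 (Rigidity).** *Suppose Assumption 1 holds and every leaf has subexponential growth. If $m<n$, suppose also that:*

- *from every state there is a trajectory defined for all positive times;*
- *the set reachable from some state at some fixed time has nonempty interior.*

*Then every global convex chart is onto $\mathbb R^n$, and in it $F(y)=Ny+F(0)$ for a matrix $N$.*

**Proof.** In the chart, the leaves are the sets $\Omega\cap(y+\mathcal V)$. Apply Lemma 2 to the system $\dot y\in E(y)$ on one leaf, and let $\kappa\to0$. The leaf is then all of $y+\mathcal V$, so $\mathcal V\subset\mathcal L$. By Lemma 1(4), it remains to prove $\mathcal L=\mathbb R^n$. This is immediate if $m=n$.

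Let $m<n$. We claim that $N\mathcal L\subset\mathcal L$. Otherwise, there are $l\in\mathcal L$ and an affine function $\ell$, positive on $\Omega$, with $d\ell(Nl)=-1$. Fix $y_0\in\Omega$. For $\lambda\ge1$, write a trajectory from $y_0+\lambda l$ as $\lambda l+w(s)$. Then

$$w(s)\in\Omega,\qquad w(0)=y_0,\qquad \dot w\in F(w)+\lambda Nl.$$

Put $s_\lambda=(\ell(y_0)+1)/\lambda$. By Lemma 1(3) and Gronwall's inequality, $w$ is bounded on $[0,s_\lambda]$ uniformly in $\lambda$. Hence $\ell(w(s_\lambda))=-1+O(1/\lambda)$, which is impossible for large $\lambda$.

Since $(M-N)\mathcal L\subset\mathcal V$, we also have $M\mathcal L\subset\mathcal L$. So, modulo $\mathcal L$, every trajectory solves the uncontrolled equation $\dot y=My+b$. Each fixed-time reachable set therefore lies in a translate of $\mathcal L$, which forces $\mathcal L=\mathbb R^n$. ∎

### C. Bounded workspaces

A state constraint may confine the system to a compact set, and then a chart near that set would suffice. The next theorem shows that this does not help once the set is large.

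**Theorem 2 (Bounded obstruction).** *Suppose Assumption 1 holds with $m=n$, and the growth is at most exponential. If there is no global convex chart, then some closed ball is not contained in the domain of any convex chart.*

**Proof.** Suppose that, for each $k$, a convex chart $\Phi_k$ covers the ball of radius $k$ about $o$. Composing with affine maps and using John's theorem, arrange that $\Phi_k(o)=0$ and $\mathbb B\subset E_k(0)\subset\sqrt n\,\mathbb B$. Fix $\kappa$ with $I(o,\kappa)<\infty$. Since $I(\cdot,\kappa)$ is locally bounded, Lemma 2 gives the hypothesis of Lemma 3 with $r_0=\delta/\kappa$. The limit is a global convex chart. ∎

For additive controls, prisms are exactly the exceptions to rigidity.

**Corollary 1.** *Let $f(x,a)=W(x)+\varphi(a)$ on $\mathbb R^n$, where $W$ is locally Lipschitz and $K=\operatorname{Conv}(\varphi(A))$ is a convex body.*

1. *If $K$ is not a prism and $W$ is not affine, then some ball is not contained in the domain of any convex chart.*
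2. *If $K$ is a prism, then some smooth, bounded, nonconstant $W$ admits a global convex chart.*

**Proof.** 1) We first check that $K-K$ is not a prism. Otherwise it is a product in suitable linear coordinates $\mathbb R\times\mathbb R^{n-1}$. The support function of $K$ satisfies $h_K(p,q)\le h_K(p,0)+h_K(0,q)$. The sum of this inequality and the one at $(-p,-q)$ is an equality. So both are equalities, and $K$ is a product too.

By Theorem 1, a global convex chart would be a surjective isometry between normed spaces. It would be affine by the Mazur-Ulam theorem, and so would $W$. Now apply Theorem 2.

2) After a linear change of coordinates and a constant change of $W$, we have $K=[-1,1]\times K'$. Take $W=(\frac13\tanh x_1,0)$, and replace $x_1$ by $y_1=\tanh x_1$. The first constraint becomes

$$\pm\dot y_1\le(1-y_1^2)(1\pm y_1/3).$$

The right sides have second derivatives $-2\mp2y_1<0$ on $(-1,1)$, so the chart is convex. ∎

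## IV. Convexity Analysis for Unit-Speed Vehicles

We now allow exponential growth. Let $(X,\mathsf g)$ be a smooth Riemannian manifold with $n\ge2$, and let $W$ be a smooth vector field. Consider

$$\dot x=W(x)+a,\qquad |a|_{\mathsf g}=1. \tag{2}$$

Here $E(x)$ is the unit ball of $\mathsf g$. We call (2) *cocompact* if the isometries preserving $W$ act on $X$ with compact quotient. A cocompact system satisfies Assumption 1 and has at most exponential growth. Thus Theorem 2 applies to every negative result in this section.

### A. A normal form

**Theorem 3 (Normal form).** *Suppose (2) is cocompact, has a global convex chart, and is not Euclidean space with constant wind. After multiplying $\mathsf g$ and $W$ by positive constants, the following hold.*

1. *There are global $C^1$ coordinates $(\eta,z)\in\mathbb R^{n-1}\times\mathbb R$ in which*

$$\mathsf g=dz^2+\mathsf g_{\eta,z}(d\eta),\qquad e^{-2s}\mathsf g_{\eta,z}\le\mathsf g_{\eta,z+s}\le e^{-s}\mathsf g_{\eta,z}\quad(s\ge0), \tag{3}$$

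   *and $dz(W)$ does not depend on $z$.*

2. *$X$ is Gromov hyperbolic.*
3. *The isometry group of $X$ is not discrete.*

**Proof.** See Appendix C.

**Remark 1.** Part 2 excludes $\mathbb H^2\times\mathbb R$ and all higher-rank symmetric spaces of noncompact type, since they contain flat planes. Their distance functions are convex along geodesics, so geodesic convexity does not give a global convex chart.

### B. Classification of periodic media

**Theorem 4 (Periodic media).** *Let $X$ be the universal cover of a closed manifold $Y$ of dimension $n\ge2$, with $\mathsf g$ and $W$ lifted from $Y$. Then (2) has a global convex chart if and only if one of the following holds.*

1. *$X$ is Euclidean space and $W$ is constant.*
2. *Up to scale, $X$ is a real, complex or quaternionic hyperbolic space or the Cayley hyperbolic plane, and $W=0$.*

**Proof.** (i) *Necessity.* Suppose a chart exists and case 1 fails. By Theorem 3, $X$ is contractible, $\pi_1(Y)$ is word-hyperbolic, and $\operatorname{Isom}(X)$ is not discrete.

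Farb and Weinberger [13, Section 1] prove the following. If a closed aspherical Riemannian manifold of dimension greater than one has word-hyperbolic fundamental group, and its universal cover has nondiscrete isometry group, then it is a negatively curved locally symmetric manifold. Hence $X$ is one of the spaces in case 2.

The lines $\eta=\text{const}$ in (3) are geodesics that fill $X$. They tend to a common ideal point $\omega$ as $z\to\infty$. Along each such geodesic $\gamma$, the quantity $\langle W,\dot\gamma\rangle=dz(W)$ is constant. So $\langle\nabla_vW,v\rangle=0$ for every unit vector $v$ pointing to $\omega$.

The same holds for every point in the $\pi_1(Y)$-orbit of $\omega$, and this orbit is dense in the sphere at infinity. By continuity, $W$ is a Killing field. It descends to the closed, negatively curved manifold $Y$, so it vanishes by Bochner's theorem.

(ii) *Sufficiency.* Case 1 is clear. For case 2 we use the model of these spaces by groups of Heisenberg type [15]. Up to scale, the state is $(x,w,t)\in\mathfrak v\times\mathfrak z\times(0,\infty)$, where $\mathfrak v$ and $\mathfrak z$ are Euclidean spaces, and

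$$\dot x=\sqrt t\,a_1,\qquad \dot w=ta_2+\tfrac12\sqrt t\,[x,a_1],\qquad \dot t=ta_0,\qquad |a|=1.$$

The bracket satisfies $q\cdot[x,x']=J_qx\cdot x'$, where $J_q$ is skew and $|J_qx|=|q||x|$. Real hyperbolic space is the case $\mathfrak z=0$.

Replace $t$ by the Siegel coordinate $u=t+|x|^2/4$. The image $\{u>|x|^2/4\}$ is convex. For a covector $(p,q,p_0)$,

$$\begin{aligned}h^2&=t\,\big|p+\tfrac12(J_q+p_0)x\big|^2+t^2(|q|^2+p_0^2)\\&=\big(u-\tfrac14|x|^2\big)\Big(|p|^2+p\cdot(J_q+p_0)x+(|q|^2+p_0^2)u\Big).\end{aligned}$$

Both factors are nonnegative and concave in the state. Their geometric mean $H=h$ is therefore concave. ∎

### C. A sharp threshold for layered media

Further examples exist if $X$ is homogeneous but need not cover a closed manifold. On $\mathbb R^n$, $n\ge2$, consider

$$\dot x_i=e^{\lambda_ix_n}a_i\quad(i<n),\qquad \dot x_n=a_n,\qquad |a|=1. \tag{4}$$

This is (2) with $W=0$ and $\mathsf g=dx_n^2+\sum_{i<n}e^{-2\lambda_ix_n}dx_i^2$. The isometries $(x_i,x_n)\mapsto(e^{\lambda_is}x_i+b_i,\ x_n+s)$ act transitively.

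**Theorem 5 (Layered media).** *System (4) has a global convex chart if and only if all $\lambda_i$ are zero, or they have the same strict sign and*

$$\max_i|\lambda_i|\le2\min_i|\lambda_i|.$$

**Proof.** The zero case is clear, so assume some $\lambda_i\ne0$. Reversing $x_n$ changes all the signs.

(i) *Sufficiency.* Let $\kappa/2\le\lambda_i\le\kappa$, and replace $x_n$ by $u=e^{\kappa x_n}$. Then

$$h^2=u\Big(\kappa^2p_n^2\,u+\sum_{i<n}p_i^2\,u^{2\lambda_i/\kappa-1}\Big).$$

The exponents lie in $[0,1]$, so $h$ is again a geometric mean of concave functions.

(ii) *Necessity of a common sign.* The metric is not flat, so Theorem 3 applies. Suppose $\lambda_i\ge0\ge\lambda_j$ with $i\ne j$. Take the vertical geodesic segments $|x_n|\le2R$ over the four points $0$, $R\mathbf e_i$, $R\mathbf e_i+R\mathbf e_j$ and $R\mathbf e_j$.

Join the upper ends that differ by $R\mathbf e_i$, and the lower ends that differ by $R\mathbf e_j$, by shortest paths. These have length at most $R$. We obtain a geodesic octagon in which the distance from the origin to the other seven sides tends to infinity with $R$. This contradicts Gromov hyperbolicity. So we may assume that all $\lambda_i>0$.

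(iii) *Necessity of the ratio.* Rescaling $\mathsf g$ multiplies all $\lambda_i$ by one constant, so assume (3). Differentiating its family of geodesics in $\eta$ gives an $(n-1)$-dimensional space of normal Jacobi fields along a geodesic $\gamma$, with

$$e^{-s}|J(z)|\le|J(z+s)|\le e^{-s/2}|J(z)|\qquad(z\in\mathbb R,\ s\ge0). \tag{5}$$

The momenta $p_i$, $i<n$, are conserved along $\gamma$, and

$$\dot x_n^2+\sum p_i^2e^{2\lambda_ix_n}=1,\qquad \ddot x_n=-\sum\lambda_ip_i^2e^{2\lambda_ix_n}.$$

Thus $x_n$ is concave and nonconstant. At one end of $\gamma$ it tends to $-\infty$, and there $\dot x_n^2\to1$.

Move a sequence of points tending to that end back to the origin, using the isometries above. A subsequential limit is a vertical geodesic with an $(n-1)$-dimensional space of normal Jacobi fields satisfying (5).

Along a vertical geodesic, the Jacobi equation in the parallel frame $e^{\lambda_ix_n}\partial_i$ is $J_i''=\lambda_i^2J_i$. Its decaying solutions form the $(n-1)$-dimensional space spanned by the fields $e^{-\lambda_iz}\mathbf e_i$. Each of these must satisfy (5), so $1/2\le\lambda_i\le1$. ∎

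**Remark 2.** For positive rates, the sectional curvatures of (4) range from $-\max\lambda_i^2$ to $-\min\lambda_i^2$. Within this family, a global convex chart therefore exists exactly when the curvature is quarter-pinched.

## V. Examples

### A. Planar vehicle in a wind

We add a wind and a variable speed to the first example of [1]:

$$\dot x=W(x)+v(x)(\cos a,\sin a),\qquad x\in\mathbb R^2.$$

Let $W$ and $v$ be smooth, with $v$ between two positive constants. If a global convex chart exists, Theorem 1 makes the metric $v^{-2}|dx|^2$ flat. Then $\log v$ is harmonic and bounded, so $v$ is constant. By Corollary 1, $W$ is affine. The condition of [1] on the dynamics is thus necessary here, even when all global coordinates are allowed.

Each of the three hypotheses for $m=n$ in Theorem 1 is needed. The systems below have a global convex chart that is not onto $\mathbb R^n$.

| System | Only hypothesis that fails |
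|---|---|
| $W=0$ and $v=2-\lvert x\rvert^2$ on the open unit disc | completeness |
| $W=0$ and $v=x_2$ on the upper half-plane | subexponential growth |
| Corollary 1(2), with $n\ge2$ | non-prism shape |

### B. Formation and gear systems

Consider $\ddot q=w(q,\dot q)+\varphi(a)$ with $q\in\mathbb R^m$. Assume that $w$ is Lipschitz and that $K=\operatorname{Conv}(\varphi(A))$ is a convex body other than a prism.

The other two examples of [1] have this form with $w=0$. For the gear system, $K$ is a triangle. For the formation, $K$ is a product of three planar bodies, each with a circular arc of extreme points. It is not a prism, because the extreme points of a prism lie in two parallel hyperplanes.

We show that a global convex chart exists only if $w$ is affine. The leaves $q=\text{const}$ are normed spaces. Every $C^2$-small perturbation of a path driven by a constant interior point of $K$ is admissible, so fixed-time reachable sets have interior. Thus Theorem 1 applies.

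By the Mazur-Ulam theorem on each leaf, the chart has the following form after a linear change:

$$\Phi(q,\dot q)=\big(\Phi_1(q),\ S(q)\dot q+b(q)\big).$$

Here $\Phi_1$ is a diffeomorphism of $\mathbb R^m$, and the matrices $S(q)$ map $K-K$ onto one fixed body. The first block of the state-affine dynamics gives

$$D\Phi_1=N_{12}S,\qquad N_{11}\Phi_1+N_{12}b=\text{const}.$$

So $N_{12}$ is invertible, and $\Phi_1$ is an isometry of normed spaces. It follows that $\Phi_1$ and $b$ are affine and $S$ is constant. Hence $w$ is affine.

### C. A three-dimensional layered medium

Take (4) with $(\lambda_1,\lambda_2)=(1,2)$, and put $u=e^{2x_3}$. The relaxed constraint becomes

$$\dot x_1^2+\frac{\dot x_2^2+\dot u^2/4}{u}\le u,\qquad u>0,$$

which is representable by second-order cones. For the rates $(1,2+\epsilon)$, with any $\epsilon>0$, Theorems 2 and 5 give a bounded workspace that no convex chart covers.

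## VI. Conclusion and Future Work

Under the hypotheses of Theorem 1, making the control constraint of the generalized Lax formula globally convex is the same as making the relaxed dynamics affine in the state. Exponential growth allows exceptions. For unit-speed vehicles lifted from closed manifolds, these are exactly the windless rank-one symmetric spaces of noncompact type.

Three questions are left open: 1) the size of the workspace in Theorem 2, whose proof uses compactness; 2) the classification for non-ellipsoidal velocity sets with exponential growth; and 3) the classification of all homogeneous media.

## Appendix

### A. Proof of Lemma 2

Constants denoted by $C$ depend only on $n$ and $\theta$. Since $\theta<1$, we can fix $\Lambda>1$ and $\delta>0$ with

$$\frac{\Lambda/\theta-n}{\Lambda-1}=1+4\delta.$$

Put $\sigma_0=\log\Lambda$ and $I=I(o,\kappa)$. Normalize the chart so that $\Phi(o)=0$ and $|E(0)|=1$. Let $\|\cdot\|$ be the norm with unit ball $E(0)$.

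Suppose $r=r(0)<\delta/\kappa$. We will find a segment from $0$ to $\partial\Omega$ whose length for $d$ is at most $C(\kappa^{-1}+I^{1/n})$. This proves the lemma, because such a segment must leave the compact image of the ball of radius $R$.

**Step 1 (Many boundary points are close).** Let $\Sigma=\{\xi\in\partial\Omega:\|\xi\|\le2r\}$. Let $\nu$ be the cone measure on $\Sigma$, so that $dy=n(1-t)^{n-1}dt\,d\nu(\xi)$ for $y=(1-t)\xi$.

Choose $\xi_0\in\partial\Omega$ with $\|\xi_0\|=r$, and a covector $p$ with $p\cdot\xi_0=r$ and $p\cdot y<r$ on $\Omega$. Since $rE(0)\subset\bar\Omega$, the dual norm of $p$ is one. Every $v\in\frac34\xi_0+\frac r4E(0)$ satisfies $\|v\|\le r$ and $p\cdot v\ge r/2$. So $v\in\bar\Omega$ and $2v\notin\Omega$, which puts $v$ in $[0,1]\Sigma$. Hence

$$\nu(\Sigma)\ge(r/4)^n. \tag{6}$$

**Step 2 (Length along a segment).** Fix $\xi\in\Sigma$. For $0<t\le1$, set

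$$y_t=(1-t)\xi,\qquad E_t=E(y_t),\qquad V(t)=|E_t|,\qquad \rho(t)=\max\{\rho:\rho\xi\in E_t\}.$$

Since $-y_t/2\in\bar\Omega$, Lemma 1(1) gives $E_t\subset3E(0)$, so $V\le3^n$. It also shows that $\rho(t)/t$ is nonincreasing. Therefore

$$\rho(e^{-\sigma})=e^{-\sigma+\psi(\sigma)}/\|\xi\|,$$

where $\psi$ is nondecreasing and $\psi(0)=0$. The path $y_t$ has speed $1/\rho(t)$. Its length between $t=1$ and $t=e^{-\sigma}$ is

$$\|\xi\|\int_0^\sigma e^{-\psi(s)}ds\le2r\sigma. \tag{7}$$

**Step 3 (Volume along the segment).** Define $P(t)$ by $|E_t+[0,s]\xi|=V(t)+sP(t)$ for $s\geq0$. Take parallel supporting hyperplanes of $E_t$ at $\pm\rho(t)\xi$. They cut from $E_t+\mathbb R\xi$ a prism that contains $E_t$ and has volume $2\rho(t)P(t)$. By Assumption 1,

$$V(t)\le2\theta\rho(t)P(t).$$

For $t\le1/\Lambda$ and $0<\lambda<1$, convexity gives

$$E_{t+\lambda(\Lambda-1)t}\supset(1-\lambda)E_t+\lambda\rho(\Lambda t)[-\xi,\xi].$$

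The right side has volume $(1-\lambda)^nV(t)+2\lambda(1-\lambda)^{n-1}\rho(\Lambda t)P(t)$. The function $V$ is locally Lipschitz, so letting $\lambda\to0$ gives, almost everywhere,

$$(\Lambda-1)\frac{tV'(t)}{V(t)}\ge\frac{\rho(\Lambda t)}{\theta\rho(t)}-n.$$

With $t=e^{-\sigma}$, we have $\rho(\Lambda t)/\rho(t)\ge\Lambda\big(1-\psi(\sigma)+\psi(\sigma-\sigma_0)\big)$. Thus

$$-\frac d{d\sigma}\log V(e^{-\sigma})\ge1+4\delta-\frac{\Lambda}{\theta(\Lambda-1)}\big(\psi(\sigma)-\psi(\sigma-\sigma_0)\big).$$

Integrate, using $\int_{\sigma_0}^\sigma(\psi(s)-\psi(s-\sigma_0))\,ds\le\sigma_0\psi(\sigma)$. With $q=\max\{n,\ \Lambda\sigma_0/(\theta(\Lambda-1))\}$, we obtain

$$V(e^{-\sigma})\le Ce^{-(1+4\delta)\sigma+q\psi(\sigma)}\qquad(\sigma\ge\sigma_0). \tag{8}$$

**Step 4 (One segment is short).** Restrict the integral $I$ to the cone over $\Sigma$. By (7), (8) and $\kappa r<\delta$,

$$\int_\Sigma\int_{\sigma_0}^\infty e^{2\delta\sigma-q\psi(\sigma)}\,d\sigma\,d\nu(\xi)\le CI.$$

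By (6), the inner integral is at most $CI/r^n$ for some $\xi$. For this $\xi$, apply Hölder's inequality to

$$e^{-\psi}=\big(e^{2\delta\sigma-q\psi}\big)^{1/q}e^{-2\delta\sigma/q}.$$

The whole segment then has length at most

$$2r\big(\sigma_0+C(I/r^n)^{1/q}\big)\le C\big(r+I^{1/n}\big)\le C\big(\kappa^{-1}+I^{1/n}\big),$$

where the first inequality uses $q\ge n$. ∎

### B. Proof of Lemma 3

**Step 1 (The limit system).** Each $\bar\Omega_k$ contains a fixed ball about $0$. By Blaschke selection, a subsequence converges locally to the closure of an open convex set $\Omega\ni0$. Each compact subset of $\Omega$ eventually lies in $\Omega_k$. This gives the assertions about limits of points.

On a compact subset of $\Omega$, Lemma 1(1) places $E_k(y)$ between two fixed Euclidean balls. So the maps $\Phi_k^{-1}$ are locally equi-Lipschitz, and they send each compact set into a fixed compact subset of $X$. On that subset $F\subset C'E$ for some $C'$. Hence the $H_k$ are locally uniformly bounded.

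They are concave in $y$ and sublinear in $p$, so a subsequence converges locally uniformly. The limit defines velocity sets $F_\infty$ and $E_\infty$ on $\Omega$, with convex graphs and with $r\ge r_0$.

**Step 2 (Completeness).** Let $d_\infty$ be the distance defined by $E_\infty$. If $\ell$ is affine and positive on $\Omega$, then $r\ge r_0$ makes $\log\ell$ a $(1/r_0)$-Lipschitz function for $d_\infty$. By Lemma 1(3), $\log(1+|y|)$ is also Lipschitz. Thus $d_\infty$-balls are relatively compact in $\Omega$.

**Step 3 (The limit chart).** On each such ball, the ratio of the norms defined by $E_k$ and $E_\infty$ tends uniformly to one. For fixed $R$ and large $k$, the image of a curve of length at most $R$ from $o_k$ therefore stays in the $d_\infty$-ball of radius $2R$. So $\Phi_k$ and $\Phi_k^{-1}$ change lengths in bounded sets by factors tending to one. By the Arzelà-Ascoli theorem, they subconverge to a distance-preserving bijection $\Phi:X\to\Omega$ and its inverse.

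A distance-preserving bijection between manifolds with locally Hölder Finsler norms is a $C^1$ diffeomorphism [14, Corollary C]. That result needs no smoothness or strict convexity of the unit balls. Both norms here are locally Lipschitz, so it applies to $\Phi$.

Finally, $F_k\to F_\infty$ locally uniformly, and all values are convex. Hence $\Phi$ and $\Phi^{-1}$ carry trajectories to trajectories. Every admissible velocity is the initial velocity of a $C^1$ trajectory, so $D\Phi(x)F(x)=F_\infty(\Phi(x))$. ∎

### C. Proof of Theorem 3

If the chart is onto $\mathbb R^n$, Lemma 1(4) makes $\mathsf g$ constant and $W$ affine. Since $W$ is bounded, this is the excluded case. So $r$ is finite, and $\inf r>0$ by Lemma 2. Rescale time so that $\inf r=1$.

We use the following operation. Given $y_k\in\Omega$, choose affine maps $T_k$ with $T_ky_k=0$ whose linear parts make $E(y_k)$ uniformly comparable to $\mathbb B$. By cocompactness, there are symmetries $\iota_k$ of (2) such that Lemma 3 applies to $T_k\circ\Phi\circ\iota_k$. We call a limit a *blow-up along $y_k$*. It is a global convex chart of the same system, with $r\ge1$.

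**Step 1 (A distinguished direction).** Blow up along points with $r(y_k)\to1$. The new chart has a point $\xi\in\partial\Omega\cap E(0)$. By Lemma 1(1), $t\xi\in E((1-t)\xi)$ for $0<t\le1$.

Blow up again along $(1-1/k)\xi$. Let $\mathbf v_k$ be the image of the vector $-\xi/k$ under the linear part of $T_k$. Then $-\mathbf v_k\in\partial\Omega_k$, and $t\mathbf v_k\in E_k((t-1)\mathbf v_k)$ for $0<t\le k$. In particular, the $\mathbf v_k$ are bounded. In the limit,

$$0\in\Omega,\qquad -\mathbf v\in\partial\Omega,\qquad t\mathbf v\in E((t-1)\mathbf v)\quad\text{for all }t>0. \tag{9}$$

So $\mathbf v$ is a recession direction of $\Omega$, and $-\mathbf v$ is not. In linear coordinates $(\eta,u)$ with $\mathbf v=(0,1)$,

$$\Omega=\{(\eta,u):\eta\in U,\ u>\phi(\eta)\},$$

where $\phi$ is a finite convex function on an open convex set $U$.

For $y\in\Omega$, let $\tau=u-\phi(\eta)$. Apply Lemma 1(1) to the boundary point $y-\tau\mathbf v$ and the point $(t-1)\mathbf v$, with ratio $\tau/t$. Using (9) and letting $t\to\infty$ gives $\tau\mathbf v\in E(y)$.

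Let $q$ be a subgradient of $\phi$ at $\eta$, and let $p=(-q,1)$. Since $y-E(y)\subset\bar\Omega$, we have $h(y,p)\le\tau$. Equality is attained at $\tau\mathbf v$. An ellipsoid has a unique supporting hyperplane at each boundary point, so

$$|\tau\mathbf v|_{\mathsf g}=1,\qquad p=\tau^2\mathsf g_y(\mathbf v,\cdot). \tag{10}$$

The metric is locally Lipschitz in the chart, because $h$ is concave in $y$. Thus (10) shows that $\phi\in C^{1,1}_{\rm loc}$, that $p=d\tau$, and that $\mathbf v$ is orthogonal to the level sets of $\tau$.

**Step 2 (The normal form).** In the coordinates $(\eta,\tau)$, the dual metric is $\tau^2p_\tau^2+G_{\eta,\tau}(p_\eta)$, where $G$ is a positive definite quadratic form. Fix $\eta$ and any $q\in\mathbb R^{n-1}$. Along the vertical line over $\eta$, the covector $d\tau+\epsilon q\cdot d\eta$ is constant in the convex chart. Therefore

$$\tau\mapsto\epsilon^{-2}\Big(\sqrt{\tau^2+\epsilon^2G_{\eta,\tau}(q)}-\tau\Big)$$

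is concave. Letting $\epsilon\to0$ shows that $G_{\eta,\tau}(q)/\tau$ is concave on $(0,\infty)$. It is also nonnegative. Hence

$$G_{\eta,\tau}/\tau\ \text{ is nondecreasing in }\tau,\qquad G_{\eta,\tau}/\tau^2\ \text{ is nonincreasing in }\tau. \tag{11}$$

By (11), the horizontal projections of $E(y)$ exhaust $\mathbb R^{n-1}$ as $\tau\to\infty$. Since $r\ge1$, this gives $U=\mathbb R^{n-1}$. With $z=\log\tau$ and $\mathsf g_{\eta,z}=G_{\eta,\tau}^{-1}$, (11) becomes (3).

On a vertical line, both functions $H(y,\pm d\tau)=\tau\mp d\tau(W)$ are concave. So $d\tau(W)$ is affine in $\tau$. It is bounded in absolute value by $\tau\sup|W|_{\mathsf g}$, so it is proportional to $\tau$. This proves part 1.

**Step 3 (Hyperbolicity).** We use the usual distance estimate for a hyperbolic cone; compare [16]. Let $d_z$ be the length distance within level $z$. By (3),

$$e^{-s}d_z\le d_{z+s}\le e^{-s/2}d_z\qquad(s\ge0).$$

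Let $\zeta(\eta,\eta')$ be the level at which $d_z(\eta,\eta')=1$, with $\zeta(\eta,\eta)=-\infty$. For points $y_i=(\eta_i,z_i)$, set $Z_{ij}=\max\{z_i,z_j,\zeta(\eta_i,\eta_j)\}$. The triangle inequality gives

$$Z_{ik}\le\max\{Z_{ij},Z_{jk}\}+2\log2. \tag{12}$$

We claim that

$$d(y_1,y_2)=2Z_{12}-z_1-z_2+O(1). \tag{13}$$

For the upper bound, go up to level $Z_{12}$, across, and down.

For the lower bound, take a path from $y_1$ to $y_2$ with maximal height $\bar z$. Write its length as $2\bar z-z_1-z_2+\Delta$, where $\Delta\ge0$. Parametrize it by signed arclength $s$ from a highest point. Then $z(s)\le\bar z-(|s|-\Delta)_+$. Its vertical projection to level $\bar z$ therefore has length at most

$$\int_{\mathbb R}e^{-(|s|-\Delta)_+/2}\,ds=2\Delta+4.$$

Hence $Z_{12}\le\bar z+2\log(2\Delta+4)$. Since $\Delta-4\log(2\Delta+4)$ is bounded below, (13) follows.

Now take four points. Relabel within the pairs $\{1,2\}$ and $\{3,4\}$ so that $Z_{13}$ is the least of $Z_{13},Z_{14},Z_{23},Z_{24}$. Then (12) gives

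$$Z_{12}+Z_{34}\le Z_{23}+Z_{14}+4\log2.$$

With (13), this yields Gromov's four-point condition and proves part 2.

**Step 4 (Continuous symmetry).** By (11), the limit $Q_\eta=\lim_{\tau\downarrow0}G_{\eta,\tau}/\tau$ exists. In each case below we choose a point $\eta_0$. We then make an affine change, preserving $\tau$ and $G$, so that $\eta_0=0$, $\phi(0)=0$ and $D\phi(0)=0$.

*Case 1: some $Q_{\eta_0}$ is degenerate.* The least eigenvalue of $G_{0,\tau}$ is $o(\tau)$ as $\tau\to0$. Let $w_\tau$ be a corresponding Euclidean unit eigenvector. Since $\phi(\eta)=O(|\eta|^2)$, there is $\epsilon>0$ such that the segments

$$(0,\tau)+[-\epsilon,\epsilon]\sqrt\tau\,(w_\tau,0)$$

lie in $\Omega$ for small $\tau$. Their lengths, in the norm at their midpoints, tend to infinity. A blow-up along these midpoints therefore has an image containing a line. By Lemma 1(4), translations along that line preserve $E$. They give a nontrivial one-parameter group of isometries of $X$.

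*Case 2: every $Q_\eta$ is positive definite.* The map $Q$ is a pointwise limit of continuous maps, so it has a continuity point $\eta_0$ by Baire's theorem. For $\tau\le\tau_0$, (11) gives

$$Q_\eta\le G_{\eta,\tau}/\tau\le G_{\eta,\tau_0}/\tau_0.$$

It follows that $G_{\eta,\tau}/\tau\to Q_0$ as $(\eta,\tau)\to(0,0)$.

Blow up along $(0,\epsilon^2)$ as $\epsilon\to0$, with linear parts $(\eta,u)\mapsto(\eta/\epsilon,u/\epsilon^2)$. The functions $\epsilon^{-2}\phi(\epsilon\eta)$ subconverge in $C^1_{\rm loc}$, and $\epsilon^{-2}G_{\epsilon\eta,\epsilon^2\tau}\to\tau Q_0$ locally uniformly. In the limit chart,

$$\mathsf g=\frac{d\tau^2}{\tau^2}+\frac{Q_0^{-1}(d\eta)}{\tau}.$$

So $X$ is real hyperbolic space of curvature $-1/4$, whose isometry group is not discrete. This proves part 3. ∎
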